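# Subgame perfect plays and long products of nondeterministic selection functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt, Hedges and Zahn showed that the product of nondeterministic selection functions does not, in general, compute the set of subgame perfect plays of a game. This paper determines the cost of overcoming that obstruction by lengthening the product and decoding its plays with a fixed map. We measure the cost in binary rounds, starting from a classical game with $n$ binary rounds. If every play must be decoded, and turning strict preferences into ties never removes an acceptable move, then exactly $2^n-1$ rounds are needed. If plays may be discarded, and the product uses strict dominance selection functions whose payoff comparisons are constant or copied from the original game, then the optimum is $\Theta(n^2)$. If the new payoffs may be differences of the original ones, then $n(n+5)/2$ rounds suffice with nothing discarded. Neither lower bound depends on a complexity-theoretic conjecture.

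## 1 Introduction

Escardó and Oliva [4] recognised backward induction as an instance of a product of *selection functions*, which are maps of type $(X\to R)\to X$. With one maximising selection function for each round, the product returns a play of a subgame perfect equilibrium. The construction extends over a strong monad [5, 7]. For the finite nonempty powerset monad $\mathcal P_{\mathrm f}$ and a semilattice $R$, it gives a product of *nondeterministic* selection functions $(X\to R)\to\mathcal P_{\mathrm f}(X)$.

Bolt, Hedges and Zahn [2] (see also [1]) asked whether this product returns all subgame perfect plays. They proved that a first player for whom it does so, against every second player and outcome function, must have a constant selection function [2, Theorem 19]. They also identified what well-behaved selection functions compute, namely the larger set of *rational* plays. Their main example is given by strict dominance.

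A small game shows the difference. The first player may stay out and receive $1$, or enter, after which an indifferent second player gives her $0$ or $2$. Entering and receiving $0$ is rational, since she may have expected $2$. It is not the play of an equilibrium.

The impossibility theorem concerns a product with exactly one factor for each round. Suppose we allow a longer product, together with a fixed map that decodes its plays into plays of the original game. If the decoded plays are exactly the subgame perfect ones, whatever the payoffs, we call this a *translation*. Translations exist, so the question is how long they must be.

For classical games with $n$ binary rounds, and translations with binary rounds, we prove the following.

1. Suppose that the decoding map is total, and that acceptable moves stay acceptable when strict preferences become ties. Then the least number of rounds is **exactly $2^n-1$** (Theorem 8). The lower bound allows any semilattice and any encoding of the payoffs. The optimum is attained by playing out an entire strategy profile.
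2. Suppose that the decoding map may be partial, that the selection functions are those of strict dominance, and that each payoff comparison is constant or copied from the original game. Then the least number of rounds is **$\Theta(n^2)$** (Theorems 10 and 14). Even with arbitrary move sets, a game with $M$ plays must be replaced by one with $M^{\Omega(\log M)}$ plays.
3. If the new payoffs may be differences of the original ones, then strict dominance selection functions and a total decoding map need at most **$n(n+5)/2$** rounds (Theorem 10). So the hypothesis on ties in the first result cannot be dropped.

We know of no earlier bounds on the length of such translations, but several ingredients are borrowed. The recursion for subgame perfect plays is standard; see for example [10]. The third result uses the idea of announcing a play and defending it against deviations, as in Flesch and Predtetchinski [6]. Treating a tie as an unresolved bit, and passing to monotone complexity, is inspired by work on hazard-free circuits [8].

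The quadratic lower bound uses the tree evaluation problem [3] and Razborov's rank method [14]. Its rank estimate, Proposition 13, is an instance of the lifting technique of Pitassi and Robere [12] and de Rezende et al. [15], and we prove it in full for convenience. The new steps in that bound are the conversion of a product into a monotone formula of polynomial size, and the encoding of tree evaluation in the ties of a game.

**Outline.** Section 2 recalls the two solution concepts. Section 3 defines translations and our conditions on them. Section 4 proves the exponential bound, and section 5 the quadratic bounds. Two auxiliary proofs are deferred to the appendix.

## 2 Preliminaries

All move sets are finite and nonempty. Given a sequence of move sets, a *node* is an initial sequence of moves, a *play* is a node of full length, and a *partial play* is any other node. The empty node is written $\varnothing$.

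### 2.1 Selection functions

A *higher-order game* on move sets $Y_1,\dots,Y_N$, with set of plays $Y=\prod_jY_j$, consists of a semilattice $R$, an outcome function $p:Y\to R$ and selection functions $\varepsilon_j:(Y_j\to R)\to\mathcal P_{\mathrm f}(Y_j)$.

We use the product of [2, section 2.1] in unfolded form. Put $L(y)=\{y\}$ for a play $y$. For a partial play $h$ of length $j-1$, put
$$
A(h)=\varepsilon_j\Big(\lambda a.\bigvee_{y\in L(ha)}p(y)\Big),\qquad L(h)=\bigcup_{a\in A(h)}L(ha).
$$
Then $\big(\bigotimes_j\varepsilon_j\big)(p)=L(\varnothing)$. We say that the moves in $A(h)$ are *accepted* at $h$, and the others *rejected*. Each $A(h)$ is nonempty, and a play belongs to $L(\varnothing)$ exactly when all its moves are accepted.

**Definition 1** ([2]). A selection function $\varepsilon$ on $X$ is *upwards closed* if
$$
\varepsilon(\lambda x.\,k_x(x))\subseteq\varepsilon\Big(\lambda x.\bigvee_{k\in I(x)}k(x)\Big)
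$$
for every $I:X\to\mathcal P_{\mathrm f}(X\to R)$ and every choice of $k_x\in I(x)$.

Given payoffs $u:Y\to\mathbb R^N$, take $R=\mathcal P_{\mathrm f}(\mathbb R^N)$ under union and $p(y)=\{u(y)\}$. The $j$th *strict dominance* selection function rejects a move when its largest $j$th payoff is below the smallest $j$th payoff of another move. Thus
$$
a\in A(h)\iff\forall b\ne a\ \ \exists y\in L(ha)\ \ \exists y'\in L(hb):\ u_j(y)\ge u_j(y').\tag{1}
$$
In this case $L(\varnothing)$ is the set of rational plays [2, section 5].

### 2.2 Classical sequential games

A *classical game* on $X_1,\dots,X_n$ is a payoff function $q:Z\to\mathbb R^n$, where $Z=\prod_iX_i$. Player $i$ moves in round $i$ and maximises $q_i$. The game has *$n$ binary rounds* if every $X_i$ is $\{0,1\}$.

A strategy profile $\sigma$ chooses a move at each partial play. We write $v^\sigma$ for the play obtained by following $\sigma$ from the node $v$.

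**Definition 2.** A profile $\sigma$ is *subgame perfect* if $q_i(v^\sigma)\ge q_i((va)^\sigma)$ for every $i$, every $v$ of length $i-1$ and every $a\in X_i$. We write $\mathrm{SP}_q(v)$ for the set of plays $v^\sigma$ with $\sigma$ subgame perfect in the subgame at $v$, and put $\mathrm{SP}(q)=\mathrm{SP}_q(\varnothing)$.

**Lemma 3.** *Each $\mathrm{SP}_q(v)$ is nonempty. If $v$ has length $i-1$ and $z$ extends $va$, then*
$$
z\in\mathrm{SP}_q(v)\iff z\in\mathrm{SP}_q(va)\ \text{ and }\ \forall b\ne a\ \exists z'\in\mathrm{SP}_q(vb):\ q_i(z)\ge q_i(z').\tag{2}
$$

*Proof.* A profile is subgame perfect at $v$ exactly when its restrictions to the children of $v$ are subgame perfect and its move at $v$ is a best reply to them. The restrictions can be chosen independently. This gives (2), and nonemptiness follows by induction. ∎

In (2) the play itself must justify the move, whereas in (1) any surviving play may do so.

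## 3 Well-behaved translations

We now fix the move sets $X_1,\dots,X_n$ and let the payoffs vary.

**Definition 4** (Translation). A *translation* consists of

- move sets $Y_1,\dots,Y_N$ and a partial map $d:Y\rightharpoonup Z$, all independent of the payoffs;
- for each $q:Z\to\mathbb R^n$, a higher-order game on $Y_1,\dots,Y_N$, with associated sets $A_q(h)$ and $L_q(h)$,

such that $d[L_q(\varnothing)]=\mathrm{SP}(q)$ for every $q$.

The translation is *total* if $d$ is total, and *binary* if every $Y_j$ has two elements. It is *classical* if the game assigned to each $q$ is given by payoffs $\hat q:Y\to\mathbb R^N$ and the strict dominance selection functions.

Some restriction is needed before a lower bound is possible. Otherwise we could solve $q$ first, and then pay everybody $1$ on $\mathrm{SP}(q)$ and $0$ elsewhere. We consider two restrictions. The first places no limit on computation and concerns only the treatment of indifference.

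Write $q\sqsubseteq q'$ if $q_i(z)\ge q_i(z')$ implies $q'_i(z)\ge q'_i(z')$ for all $i,z,z'$. In other words, the preferences in $q'$ arise from those in $q$ by turning some strict preferences into ties.

**Definition 5.** A translation *respects ties* if $q\sqsubseteq q'$ implies $A_q(h)\subseteq A_{q'}(h)$ for every partial play $h$.

A classical translation is a *comparison translation* if the following holds whenever two plays $y,y'$ first differ in round $j$. As a condition on $q$, the inequality $\hat q_j(y)\ge\hat q_j(y')$ is either constant or equivalent to a single inequality $q_i(z)\ge q_i(z')$, where $i,z,z'$ depend only on $y,y'$.

A comparison translation may therefore consult the original players any number of times, in any order, about any plays. It may also employ adversaries who minimise an original player's payoff, and referees with arbitrary fixed payoffs.

Respect for ties follows from several natural assumptions, including the upwards closure of [2].

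**Proposition 6.** *Each of the following implies that a translation respects ties.*

1. *It is a comparison translation.*
2. *Its games share a semilattice, their selection functions $\varepsilon_j^q$ are upwards closed, and $q\sqsubseteq q'$ implies both $p^q\le p^{q'}$ pointwise and $\varepsilon_j^q(k)\subseteq\varepsilon_j^{q'}(k)$ for all $j,k$.*
3. *The sets $A_q(h)$ depend only on the players' preference orders on $Z$, and each set $\{q: a\in A_q(h)\}$ is topologically closed.*

For example, take $R=\mathcal P_{\mathrm f}(Z)$ and a fixed outcome function. Condition 2 then covers any product of the original players' strict dominance selection functions with fixed upwards closed auxiliary selection functions.

## 4 Relation to strategy profiles

A strategy profile of a game with $n$ binary rounds has $2^n-1$ bits, and its play has only $n$. We show that a total translation which respects ties can save none of the difference.

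Assume that every $X_i$ contains distinct moves $0$ and $1$, and let $D$ be the set of partial plays. For $v\in D$, write $\langle v,a\rangle$ for the play $va0\cdots0$. Every play other than $\mathbf 0=0\cdots0$ has this form with $a\ne0$.

Choose distinct multiples $c_v$ of $5$, one for each $v\in D$. Given $s:D\to\{-1,0,1\}$, define a game $q^s$ as follows. If $v$ is the prefix of $z$ of length $i-1$, then
$$
q^s_i(z)=c_v+\begin{cases}
0&z=\langle v,0\rangle\\
s(v)&z=\langle v,1\rangle\\
-2&z=\langle v,a\rangle\text{ with }a\notin\{0,1\}\\
2&\text{otherwise.}
\end{cases}
$$
Thus each player most prefers that some later player departs from $0$.

**Lemma 7.**

1. *If $s'$ is obtained from $s$ by replacing some values with $0$, then $q^s\sqsubseteq q^{s'}$.*
2. *If $s(v)=-1$ and $a\neq0$, then $\langle v,a\rangle\notin\mathrm{SP}(q^s)$.*
3. *If $s(v)=1$ for some $v$, then $\mathbf 0\notin\mathrm{SP}(q^s)$.*

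*Proof.* (1) Because of the offsets $c_v$, the only comparisons that depend on $s$ are those between $\langle v,0\rangle$ and $\langle v,1\rangle$ for the player moving at $v$. Each of these is unchanged or becomes a tie.

(2) The mover at $v$ receives less than $c_v$ at $\langle v,a\rangle$, and at least $c_v$ on every play through $v0$. Apply Lemma 3.

(3) Call $v\in D$ *quiet* if $\langle v,0\rangle\in\mathrm{SP}_{q^s}(v)$. Suppose $v$ is quiet. By Lemma 3, for every move $b$ the set $\mathrm{SP}_{q^s}(vb)$ contains a play worth at most $c_v$ to the mover at $v$. This play can only be $\langle v,b\rangle$. Hence $s(v)\le0$, and every child of $v$ in $D$ is quiet. If $\mathbf 0\in\mathrm{SP}(q^s)$ then the root is quiet, so $s\le0$ everywhere. ∎

**Theorem 8.** *Suppose every $X_i$ has at least two elements. Every total translation that respects ties satisfies*
$$
\sum_{j=1}^N(|Y_j|-1)\ \ge\ |D|.
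$$
*For games with $n$ binary rounds, the least number of rounds of a binary total translation that respects ties is exactly $2^n-1$. This value is attained by a comparison translation.*

*Proof.* *Lower bound.* For $v\in D$, let $v^+$ and $v^-$ be the games $q^s$ in which $s(v)$ is $1$ and $-1$ respectively, and $s$ vanishes elsewhere. By Lemma 7(1) and respect for ties, a move accepted under $q^s$ is accepted under $v^+$ whenever $s(v)=1$, and under $v^-$ whenever $s(v)=-1$.

*Claim.* At any partial play $h$ of the translation with $k$ available moves, some move is accepted under every $v^-$ and under all but at most $k-1$ of the $v^+$.

Call a move at $h$ *bad* if it is rejected under some $v^-$. Choose one such $v$ for each bad move, and let $B$ be the set of chosen nodes. Some move is accepted when $s$ is constantly $-1$, and that move is not bad. Hence $|B|\le k-1$.

Now let $s$ be $-1$ on $B$ and $1$ elsewhere, and take $a\in A_{q^s}(h)$. The move $a$ is accepted under $v^-$ for every $v\in B$, so it is not bad. It is also accepted under $v^+$ for every $v\notin B$. This proves the claim.

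Build a play $y$ by taking such a move in each round. Then $y\in L_{v^-}(\varnothing)$ for every $v$. Since $d$ is total, $d(y)$ is defined and lies in every $\mathrm{SP}(v^-)$. Lemma 7(2) forces $d(y)=\mathbf 0$.

By Lemma 7(3), each of the $|D|$ games $v^+$ must therefore reject some move of $y$. The $j$th move is rejected by at most $|Y_j|-1$ of them, which gives the inequality. For $n$ binary rounds, $|D|=2^n-1$.

*Upper bound.* List the partial plays of the binary game as $v_1,\dots,v_N$, with longer ones first. In round $j$ of the translation a move is chosen for $v_j$, so a play is a strategy profile $\sigma$. Put
$$
d(\sigma)=\varnothing^\sigma,\qquad \hat q_j(\sigma)=q_i(v_j^\sigma),
$$
where player $i$ moves at $v_j$.

The payoff $\hat q_j$ depends only on the first $j$ moves. By (1), a move is accepted in round $j$ exactly when it is a best reply at $v_j$ to the moves already fixed. So $L_q(\varnothing)$ is the set of subgame perfect profiles. This is a total comparison translation, and it respects ties by Proposition 6. ∎

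The lower bound used only the inclusion $d[L_q(\varnothing)]\subseteq\mathrm{SP}(q)$. Under the same hypotheses, it therefore applies even to products that need only return some of the subgame perfect plays.

## 5 Relation to monotone formulas

In this section the original game has $n$ binary rounds. We first show that dropping either totality or respect for ties brings the length down to $O(n^2)$.

A *monotone formula* is a binary tree with gates $\wedge$ and $\vee$, whose leaves are variables or Boolean constants. Its *size* is its number of leaves. A *comparison formula* is a monotone formula whose variables are statements $[q_i(z)\ge q_i(z')]$.

**Lemma 9.** *For each play $z$, the statement $z\in\mathrm{SP}(q)$ is expressed by a comparison formula $\Phi_z$ of depth at most $n(n+3)/2$.*

*Proof.* Put $\Phi_{z,n+1}=[q_n(z)\ge q_n(z)]$ and
$$
\Phi_{z,i}=\Phi_{z,i+1}\wedge\bigvee_{z'}\big([q_i(z)\ge q_i(z')]\wedge\Phi_{z',i+1}\big),
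$$
where $z'$ ranges over the $2^{n-i}$ plays that first differ from $z$ in round $i$. By Lemma 3, $\Phi_{z,i}$ says that $z\in\mathrm{SP}_q(z_1\cdots z_{i-1})$. Take $\Phi_z=\Phi_{z,1}$. With balanced disjunctions, its depth is at most $\sum_{i=1}^n(n-i+2)=n(n+3)/2$. ∎

**Theorem 10.** *Games with $n$ binary rounds admit*

1. *a binary comparison translation, with partial decoding map, having $n(n+5)/2+1$ rounds;*
2. *a binary total classical translation having $n(n+5)/2$ rounds, in which each new payoff is a fixed difference $q_i(z')-q_i(z'')$.*

*Proof.* By repeatedly replacing leaves $\phi$ with $\phi\wedge\phi$, make each $\Phi_z$ a complete binary tree of depth $n(n+3)/2$. In both translations the first $n$ rounds choose $z$, and the next $n(n+3)/2$ rounds choose a path to a leaf of $\Phi_z$. We identify occurrences of subformulas with the corresponding nodes.

(1) Add one final round. At the leaf $[q_i(z')\ge q_i(z'')]$, the mover receives $q_i(z')$ for playing $1$ and $q_i(z'')$ for playing $0$.

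Say that a play through a subformula $\gamma$ *proves* $\gamma$ if its last move is $1$ and it goes left at every conjunction that it meets within $\gamma$. The movers in the first $n$ rounds and at disjunctions always receive $0$. The mover at $\gamma_0\wedge\gamma_1$ receives $1$ on plays that enter $\gamma_1$ and do not prove it, and $0$ otherwise.

We claim that $L_q(\gamma)$ contains a play proving $\gamma$ exactly when $\gamma$ is true. At a leaf this follows from (1). At a disjunction both moves are accepted, and the claim follows by induction. At $\gamma_0\wedge\gamma_1$, the left move is accepted exactly when $L_q(\gamma_1)$ contains a play proving $\gamma_1$. A play proves the conjunction exactly when it goes left and proves $\gamma_0$. The claim again follows by induction.

Let $d(y)=z$ if $y$ begins with $z$ and proves $\Phi_z$, and leave $d$ undefined otherwise. All moves in the first $n$ rounds are accepted, so $d[L_q(\varnothing)]=\mathrm{SP}(q)$. Only the last round's payoffs depend on $q$, and its comparisons have the required form.

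(2) If $y$ ends at the leaf $[q_i(z')\ge q_i(z'')]$, put $f(y)=q_i(z')-q_i(z'')$. Movers at conjunctions receive $-f(y)$, and all other movers receive $f(y)$.

By induction using (1), $f$ is constant on each $L_q(h)$ and equals the minimax value of $h$ there. The accepted moves are exactly the minimax optimal ones. A subformula has nonnegative value exactly when it is true. Moreover, $\Phi_z$ has value at most $0$, because one of its conjuncts is $\Phi_{z,n+1}$.

Thus $\Phi_z$ has value $0$ for $z\in\mathrm{SP}(q)$, and negative value otherwise. Since $\mathrm{SP}(q)$ is nonempty, the first $n$ rounds select exactly its elements. Let $d$ return the first $n$ moves. ∎

In the second construction, minimax values are continuous in $q$, so the sets $\{q:a\in A_q(h)\}$ are closed. The proof also works with $\operatorname{sign}f$ in place of $f$, and the accepted moves then depend only on preference orders. Hence neither half of condition 3 in Proposition 6 would suffice alone for Theorem 8.

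We now show that the first construction is optimal up to a constant factor in the number of rounds. The first step is that a product can be expressed by a formula only polynomially larger than its game tree. Choosing the two witnesses in (1) outright and checking each recursively would be too expensive. We instead follow both witnesses together, one round at a time.

**Lemma 11.** *Suppose there is a comparison translation with set of plays $Y$. For every $U\subseteq Z$, the statement $\mathrm{SP}(q)\cap U\ne\emptyset$ has a comparison formula of size at most $|Y|^4$.*

*Proof.* Put $k_t=|Y_t|$ and $S_t=\prod_{r>t}k_r^4$. For distinct nodes $g,h$ of equal length, first differing in round $j$, let $C(g,h)$ be the statement
$$
\exists y\in L_q(g)\ \ \exists y'\in L_q(h):\ \hat q_j(y)\ge\hat q_j(y').
$$
We show by downward induction that for nodes of length $t$ it has a formula of size at most $S_t$. For $t=N$ it is a single leaf, by Definition 5.

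Let $g,h$ have length $t-1$. By (1), the statement $a\in A_q(h)$ is
$$
\mathrm{Acc}(h,a)=\bigwedge_{b\ne a}C(ha,hb),
$$
which we omit from conjunctions when $k_t=1$. The definition of $L_q$ gives
$$
C(g,h)\iff\bigvee_{a,b\in Y_t}\big(\mathrm{Acc}(g,a)\wedge\mathrm{Acc}(h,b)\wedge C(ga,hb)\big).
$$
This formula has size at most $k_t^2(2k_t-1)S_t\le k_t^4S_t=S_{t-1}$.

Next let $E(h)$ say that $L_q(h)$ meets $d^{-1}(U)$. It is constant when $h$ is a play. Otherwise
$$
E(h)\iff\bigvee_a\big(\mathrm{Acc}(h,a)\wedge E(ha)\big).
$$
For $h$ of length $t-1$, induction bounds its size by $k_t^2S_t\le S_{t-1}$. The required formula is $E(\varnothing)$. ∎

It remains to find games whose subgame perfect plays need large formulas. Fix $H,\ell\ge1$, and put $w=2^\ell$ and $[w]=\{0,\dots,w-1\}$. Take a complete binary tree whose leaves are at distance $H$ from its root $r$, and let $V$ be its set of vertices other than $r$.

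For a vertex $v$, let $F(v)\subseteq V$ consist of its children, together with $v$ itself if $v\ne r$. A *switch* is a Boolean variable indexed by a pair $(v,\alpha)$, where $\alpha:F(v)\to[w]$. Following the usual passage from search problems to monotone functions [13], each labelling $x\in[w]^V$ determines two settings of the switches.

- In $\mathrm{yes}(x)$, the switch $(v,\alpha)$ is **on** exactly when $\alpha=x|_{F(v)}$.
- In $\mathrm{no}(x)$, the switch $(v,\alpha)$ is **off** exactly when $\alpha$ agrees with $x$ on all children of $v$, and either $v=r$ or $\alpha(v)\ne x(v)$.

A formula in the switches is *separating* if it is true on every $\mathrm{yes}(x)$ and false on every $\mathrm{no}(x)$.

**Lemma 12.** *Let $n\ge3\ell+4H+1$. There are a set $U\subseteq\{0,1\}^n$ and a game $q$ with $n$ binary rounds, whose payoffs depend on the switches, such that:*

1. *each statement $q_i(z)\ge q_i(z')$ is either constant or equivalent to one switch being on;*
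2. *$\mathrm{SP}(q)$ meets $U$ under every $\mathrm{yes}(x)$ and under no $\mathrm{no}(x)$.*

*Proof.* We first build binary game trees of varying depth, with a separate mover at each node. Lemma 3 holds for these with the same proof. For each vertex $v$ we construct a tree $G_v$ with one *marked* leaf for each switch $(v,\alpha)$.

Begin with $\ell|F(v)|$ rounds in which indifferent movers choose $\alpha$. One further mover then chooses between the marked leaf $(v,\alpha)$ and an unmarked leaf. She receives $0$ at the unmarked leaf. At the marked leaf she receives $0$ if its switch is on and $-1$ if it is off. So far, a marked leaf is a subgame perfect play exactly when its switch is on.

Next, for each child $c$ of $v$ and each sign $\tau\in\{1,-1\}$ in turn, add a new root. Its left subtree is the tree built so far, and its right subtree is a fresh copy of $G_c$. Its mover receives

- $\tau\alpha(c)$ at the marked leaf $(v,\alpha)$ on the left;
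- $\tau\beta(c)$ at the marked leaf $(c,\beta)$ on the right;
- $w$ at every other leaf.

Only the marked leaves on the left remain marked afterwards. By Lemma 3, a subgame perfect marked leaf $(v,\alpha)$ remains subgame perfect exactly when $G_c$ has a subgame perfect marked leaf $(c,\beta)$ with $\tau\alpha(c)\ge\tau\beta(c)$.

This defines $G_v$. For $c\in V$, let $\mathrm{Val}(c)$ be the set of values $\beta(c)$ over the subgame perfect marked leaves $(c,\beta)$ of $G_c$. We have shown that $(v,\alpha)$ is subgame perfect in $G_v$ exactly when its switch is on and, for each child $c$,
$$
\mathrm{Val}(c)\ne\emptyset\quad\text{and}\quad\min\mathrm{Val}(c)\le\alpha(c)\le\max\mathrm{Val}(c).\tag{3}
$$

Under either $\mathrm{yes}(x)$ or $\mathrm{no}(x)$, induction from the leaves gives $\mathrm{Val}(v)=\{x(v)\}$ for all $v\in V$. Indeed, (3) forces $\alpha$ to agree with $x$ on the children of $v$, and the switch is then on exactly when $\alpha(v)=x(v)$. At the root, (3) leaves only the switch $(r,x|_{F(r)})$. It is on under $\mathrm{yes}(x)$ and off under $\mathrm{no}(x)$.

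Each initial tree has depth at most $3\ell+1$, and each level of the recursion adds four rounds. So $G_r$ has depth at most $n$. Identify its nodes with binary strings. Every $z\in\{0,1\}^n$ then extends a unique leaf $\bar z$ of $G_r$.

Assign distinct multiples $c_u$ of $3w$ to the binary strings $u$ of length less than $n$. Let $u$ be the prefix of $z$ of length $i-1$. If $u$ is a decision node of $G_r$, let $q_i(z)$ be $c_u$ plus the payoff of its mover at $\bar z$. Otherwise let $q_i(z)=c_u$. By Lemma 3, $z\in\mathrm{SP}(q)$ exactly when $\bar z$ is subgame perfect in $G_r$. Taking $U=\{z:\bar z\text{ is marked}\}$ proves assertion 2.

All payoffs in $G_r$ lie in $[-w,w]$. So the offsets fix player $i$'s comparisons between plays with different prefixes of length $i-1$. Among the remaining comparisons, only those made by the mover at a switch can vary. She always weakly prefers her unmarked leaf, and she weakly prefers the other leaf exactly when the switch is on. This proves assertion 1. ∎

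**Proposition 13.** *If $H\ge3$ and $\ell=2H+1$, every separating monotone formula has size at least $2^{H(H-2)-1}$.*

**Theorem 14.** *Let $n\ge34$ and $H=\lfloor(n-4)/10\rfloor$. Every comparison translation for games with $n$ binary rounds, whether total or partial and whatever its move sets, satisfies*
$$
\log_2|Y|\ \ge\ \frac{H(H-2)-1}{4}\ =\ \frac{n^2}{400}-O(n).
$$
*Consequently, the least number of plays of a comparison translation is $2^{\Theta(n^2)}$, and the least number of rounds of a binary comparison translation is $\Theta(n^2)$.*

*Proof.* Put $\ell=2H+1$, so that $3\ell+4H+1=10H+4\le n$. Apply Lemma 11 to the set $U$ of Lemma 12, and substitute a switch or a constant for each comparison. The result is a separating monotone formula of size at most $|Y|^4$. Proposition 13 gives the inequality, and Theorem 10(1) gives the matching upper bounds. ∎

**Remark 15.** Theorem 14 does not cover the translation in Theorem 10(2), which compares differences of payoffs. We do not know whether quadratic length is necessary for classical translations whose payoffs are linear in $q$.

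## 6 Appendix: Proofs

*Proof of Proposition 6.* Let $q\sqsubseteq q'$. In the first two cases we prove $A_q(h)\subseteq A_{q'}(h)$ and $L_q(h)\subseteq L_{q'}(h)$ together, by backward induction on $h$. The second inclusion follows from the first and the inductive hypothesis.

(1) Witnesses $y,y'$ for equation (1) under $q$ still belong to the relevant sets under $q'$. Their comparison remains true by Definition 5.

(2) An upwards closed selection function is monotone. Indeed, if $k\le k'$ pointwise, take $I(x)=\{k,k'\}$ and $k_x=k$ in Definition 1 to get $\varepsilon(k)\subseteq\varepsilon(k')$. By induction and $p^q\le p^{q'}$, the arguments $k,k'$ supplied at $h$ under $q,q'$ satisfy $k\le k'$. Hence
$$
\varepsilon^q_j(k)\subseteq\varepsilon^q_j(k')\subseteq\varepsilon^{q'}_j(k').
$$

(3) For every $t>0$, the payoffs $q'+tq$ induce the same preference orders as $q$. A move accepted under $q$ is therefore accepted under $q'+tq$. Letting $t\to0$, closedness shows that it is accepted under $q'$. ∎

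*Proof of Proposition 13.* The argument specialises the method of [12, 15] to our tree. Put $m=|V|=2^{H+1}-2$. Since $w=2^{2H+1}$, we have $m/(w-1)\le2^{-H}$.

*Step 1: pebbling.* A *configuration* is a set of pebbled vertices in $V$. A move adds or removes a pebble at a vertex whose children, if any, are all pebbled. Let $\mathcal R$ be the set of configurations reachable from the empty one with at most $H$ pebbles present at any time.

No member of $\mathcal R$ contains both children of $r$, by the argument of [11]. Suppose otherwise, and consider the first moment at which every path from a leaf to $r$ carries a pebble. Pebbling an inner vertex blocks no new path. So the last move pebbled a leaf whose path was previously free. Each of the $H$ disjoint subtrees hanging off that path must also contain a pebble. This makes $H+1$ pebbles, a contradiction.

*Step 2: a linear functional.* The monomials $e_S=\prod_{v\in S}e_v$, for $S\subseteq V$, form a basis of the real functions of $e\in\{0,1\}^V$. Define a linear functional $\Lambda$ by setting $\Lambda(e_S)=1$ for $S\in\mathcal R$ and $\Lambda(e_S)=0$ otherwise. Write it as
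$$
\Lambda(P)=\sum_e\mu(e)P(e)
$$
with real weights $\mu(e)$.

Let $\mathrm{ch}(v)$ be the set of children of $v$. Put $K_r=e_{\mathrm{ch}(r)}$, and $K_v=e_{\mathrm{ch}(v)}(1-e_v)$ for $v\in V$. Then
$$
\Lambda(1)=1,\qquad\Lambda(K_vP)=0\quad\text{for every vertex }v\text{ whenever }\deg P\le H-3.\tag{4}
$$
It suffices to check the second equation for $P=e_S$ with $|S|\le H-3$. For $v=r$ it follows from Step 1. For $v\in V$,
$$
K_ve_S=e_{S\cup\mathrm{ch}(v)}-e_{S\cup\mathrm{ch}(v)\cup\{v\}}.
$$
These two configurations have at most $H$ pebbles, and they are equal or related by a reversible move. So both or neither lie in $\mathcal R$.

*Step 3: a matrix.* Let $I$ and $J$ be the $w\times w$ identity and all-ones matrices. Put $B_1=I$ and $B_0=I-J$. Thus $B_1$ vanishes off the diagonal and $B_0$ vanishes on it. Define a matrix with rows and columns indexed by $[w]^V$:
$$
M=\sum_e\mu(e)\bigotimes_{u\in V}B_{e_u}.
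$$

The matrix $B_b$ has eigenvalue $1-w(1-b)$ on the all-ones vector, and eigenvalue $1$ on its orthogonal complement. Hence, for any $T\subseteq V$ and any weights $\nu$, the matrix $\sum_e\nu(e)\bigotimes_{u\in T}B_{e_u}$ is diagonal in a tensor product basis. Each $S\subseteq T$ contributes $(w-1)^{|T|-|S|}$ diagonal entries, all equal to
$$
\sum_e\nu(e)\prod_{u\in S}\big(1-w(1-e_u)\big).\tag{5}
$$
Taking $T=V$, $\nu=\mu$ and $S=\emptyset$, equation (4) gives
$$
\operatorname{rank}M\ge(w-1)^m.
$$

*Step 4: its submatrices.* The *rectangle* of a switch $(v,\alpha)$ consists of the pairs $(x,x')$ such that the switch is on in $\mathrm{yes}(x)$ and off in $\mathrm{no}(x')$. On this rectangle $x|_{F(v)}=\alpha$, and $x'|_{F(v)}$ takes at most $w-1$ values. Split it into blocks according to that value.

On each block, the tensor factors indexed by $F(v)$ contribute the scalar $K_r(e)$ if $v=r$, and $-K_v(e)$ otherwise. So the block of $M$ is
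$$
\pm\sum_e\mu(e)K_v(e)\bigotimes_{u\in V\setminus F(v)}B_{e_u}.
$$
By (4), its diagonal entries (5) vanish when $|S|\le H-3$. Since $|F(v)|\ge1$, the rank of $M$ on the whole rectangle is at most
$$
(w-1)\sum_{j\ge H-2}\binom mj(w-1)^{m-1-j}
\ \le\ (w-1)^m\sum_{j\ge H-2}2^{-Hj}
\ \le\ (w-1)^m\,2^{\,1-H(H-2)}.
$$

*Step 5: formulas.* As in [9, 14], a separating monotone formula partitions the pairs $(x,x')$ into rectangles, one for each leaf. Start with all pairs at the root. At a disjunction, split the rows $x$ according to the first subformula that is true on $\mathrm{yes}(x)$. At a conjunction, split the columns $x'$ according to the first subformula that is false on $\mathrm{no}(x')$.

Each subformula is then true on the rows and false on the columns that reach it. A constant leaf receives no pairs, and a leaf labelled by a switch receives a subrectangle of that switch's rectangle. Rank is subadditive, so a separating formula of size $\kappa$ satisfies
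$$
(w-1)^m\le\operatorname{rank}M\le\kappa\,(w-1)^m\,2^{\,1-H(H-2)}.
$$
Therefore $\kappa\ge2^{H(H-2)-1}$. ∎
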